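\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1.4in]{geometry}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{defi}[exam]{Definition}
\newtheorem{assu}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\htau}{\hat{\tau}}

\title{The Cost of Learning When to Treat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A when-to-treat policy follows a subject for $T$ visits and decides when to start treatment. Regret bounds for learning such policies grow with $T$, and it is natural to blame the data, in which each start time is tried on about one subject in $T$. We ask how much a better design could help. Consider one treatment, bounded outcomes, and any policy class that picks a treatment region freely at each visit from a fixed family, where some state lies in no region. We prove that the minimax regret for selecting a policy in the class from $n$ subjects is of order $\min\{1,\kappa\sqrt{T/n}\}$, where $\kappa<\infty$ is the Hamming entropy integral of the class. The upper bound uses observational data with overlap and known propensities. The lower bound holds for every adaptive trial, even one that chooses its subjects and foresees their untreated states. Returning a policy outside the class gains at most a factor $\exp(O(\sqrt{\log T}))$. We compute the rate for thresholding rules, and show that the advantage doubly robust estimator can miss it by a factor $\sqrt T$ even with exact nuisance components.
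\end{abstract}

\section{Introduction}

Methods that learn treatment rules from data now come with a precise theory. When each subject faces a single binary decision, the regret attainable over a policy class is known up to constant factors \citep{kitagawa2018,athey2021}. Results of this kind tell an analyst how large a study must be, and whether it is worth searching for a better method.

Less is known when the decision is about timing. A physician who repeats a test at each of $T$ visits must decide which results, at which visits, should trigger treatment. \citet{nie2021} formalize this as the problem of learning a when-to-treat policy, and give regret bounds for their advantage doubly robust (ADR) estimator without any Markov assumption. Their bounds depend on the horizon twice. The policy class becomes richer as $T$ grows, and each start time is observed with probability only about $1/T$. The second cost looks avoidable. A trial could randomize only at the visits where candidate policies disagree, and could abandon bad start times as evidence accumulates.

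In this paper, we show that both costs must be paid, and that they multiply. We work with one treatment, bounded outcomes and \emph{visitwise} classes, whose policies start treatment the first time the state enters a region chosen separately for each visit. The regions can come from any family with at least two members, provided that some state lies in none of them. For every such class with a finite entropy integral $\kappa$, the worst-case number of subjects needed to select a member with small regret $\varepsilon$ is of order
\[
T\kappa^2/\varepsilon^2 .
\]
Observational data with overlap and known propensities attain this rate, and no adaptive design improves on it by more than a constant factor (Theorem \ref{theo:main}). If the learned policy may lie outside the class, the saving is still smaller than any power of $T$ (Theorem \ref{theo:free}).

The simplest case shows what is at stake. Suppose that the test is binary, and that a policy is a list of the visits at which a positive result triggers treatment. There are only $T$ binary parameters. If the mean outcome of starting treatment depends only on the visit and the current result, then an adaptive trial needs about $T/\varepsilon^2$ subjects, up to a logarithm. Without that assumption, every trial needs order $T^2/\varepsilon^2$ subjects in the worst case. For small $\varepsilon$, ADR can need order $T^3/\varepsilon^2$.

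Our lower bound uses the first half of the horizon to screen subjects and the second half to offer many start times. One start time has effects that a policy in the class can exploit. The others have equally large effects that no such policy can exploit, and ruling out one of them is about as expensive as learning a whole policy. We describe this construction first, and discuss earlier work in Section \ref{sec:related}.

\section{Policy Learning under Arbitrary Designs}

\subsection{Setup and Notation}

A subject has an untreated state path $S=S_{1:T}\in\cS^T$ and potential outcomes $Y(1),\ldots,Y(T+1)\in[-1,1]$, with an arbitrary joint law $P$. Here $Y(t)$ is the outcome if treatment starts at visit $t$, and $T+1$ stands for never treating. A policy is a stopping time $\tau:\cS^T\to\{1,\ldots,T+1\}$. Its value and its regret relative to a class $\Pi$ are
\[
V(\tau)=\E[Y(\tau(S))],\qquad R(\tau)=\sup_{\tau'\in\Pi}V(\tau')-V(\tau).
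\]
Our upper bounds ignore states observed after treatment starts. In our lower bounds these states can be taken equal to the untreated ones, so we omit them.

We assume $T\ge2$ and write $[m]=\{1,\ldots,m\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise, as are the constants implied by $\asymp$. For upper bounds we assume that the suprema involved are measurable.

Given a finite sample of paths, the Hamming distance $d_h(\tau,\tau')$ is the fraction of the sample on which $\tau\ne\tau'$. Let $N(\varepsilon,\Pi)$ be the largest, over all samples, of the least number of $\varepsilon$-balls with centers in $\Pi$ that cover $\Pi$. As in \citet{zhou2023} and \citet{nie2021}, set
\[
\kappa(\Pi)=\int_0^1\sqrt{\log N(\varepsilon^2,\Pi)}\,d\varepsilon .
\]

\begin{defi}[Visitwise class]\label{defi:visitwise}
Let $\cH$ be a family of at least two subsets of $\cS$, and suppose that some state $s_\circ$ belongs to none of them. The visitwise class generated by $\cH$ consists of the policies
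\[
\tau=\min\{t\le T: S_t\in h_t\},\qquad h_1,\ldots,h_T\in\cH,
\]
where $\min\emptyset=T+1$. Its dimension $D=D_T$ is the VC dimension of the sets of ever-treated paths, $\{x\in\cS^T:\tau(x)\le T\}$. We assume that $D$ is finite.
\end{defi}

Some state $s_\bullet$ lies in one region but not in another. The $T$ paths that equal $s_\bullet$ at a single visit and $s_\circ$ elsewhere are shattered, so $D_T\ge T$. Padding paths with $s_\circ$ shows that $D_T$ is nondecreasing in $T$.

\begin{exam}[Thresholding rules]\label{exam:rules}
\emph{Alarm rules} have $\cS=\{0,1\}$ and $\cH=\{\emptyset,\{1\}\}$. \emph{Cutoff rules} have $\cS=[0,1]$ and regions $\{s>\theta\}$ with $\theta\in[0,1]$. \emph{Linear rules} have $\cS=\RR^d$ and regions $\{\theta^\top s>0\}$ with $\theta\in\RR^d$. In each case $s_\circ=0$.
\end{exam}

We compare two sources of data. The first is the observational setting of \citet{nie2021}, with known propensities.

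\begin{assu}[Ignorability and overlap]\label{assu:obs}
We observe $n$ independent copies of $(S_{1:\min(\sigma,T)},\sigma,Y(\sigma))$. The start time $\sigma$ has known hazards
\[
\PP\big(\sigma=t\mid\sigma\ge t,\,S,\,Y(\cdot)\big)=e_t(S_{1:t})\in[\eta/T,\ \eta_0/T],\qquad t\in[T],
\]
for constants $0<\eta\le\eta_0<1$.
\end{assu}

The second gives the investigator more power than any real trial has.

\begin{defi}[Design]\label{defi:design}
The investigator is told the law of $S$. In each of $n$ steps, she either draws a new subject from the population, or names a path of positive probability and receives a new subject with that path. She sees the entire untreated path, chooses a start time $t$, and observes $Y(t)$. Her choices may depend on all earlier data and on private randomness. At the end she returns a policy $\htau$.
\end{defi}

Let $\Risk_n(\Pi)=\inf\sup_P\E[R(\htau)]$, where the infimum is over designs that return a member of $\Pi$. Define $\Risk_n^{\rm free}(\Pi)$ in the same way, but allow $\htau$ to be any policy. Define $\Risk_n^{\rm obs}(\Pi)$ by taking the infimum over rules that select a member of $\Pi$ from data as in Assumption \ref{assu:obs}, for given hazards. Then
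\[
\Risk_n^{\rm free}(\Pi)\le\Risk_n(\Pi)\le\Risk_n^{\rm obs}(\Pi).
\]

\subsection{Existing Bounds}\label{sec:existing}

In large samples and with accurate nuisance estimates, \citet{nie2021} bound the regret of ADR by a quantity of order $\kappa(\Pi)\sqrt{V^*/n}$. Here $V^*$ is the largest second moment of a difference of their scores. For linear thresholding they state the estimate $\kappa(\Pi)\le CdT\log T$. They give no lower bound.

The usual lower bounds hide independent signs in the outcomes. We record this argument in a form that allows adaptive designs. A \emph{table instance} is specified by distinct paths $x_1,\ldots,x_M$, a number $\Delta\in(0,1/2]$ and a table $y\in\{-1,0,1\}^{M\times(T+1)}$. The path $S$ is uniform on the $x_j$, and given $S=x_j$ the outcome $Y(t)\in\{-1,1\}$ has mean $\Delta y_{jt}$. Each subject provides a noisy \emph{read} of one entry of the table, and
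\begin{equation}\label{eq:table}
V(\tau)=\frac{\Delta}{M}\sum_{j=1}^M y_{j,\tau(x_j)} .
\end{equation}

\begin{lemm}\label{lemm:signs}
Suppose that the entries in a known set are independent fair signs and that all other entries are zero. If a design makes $\bar n$ reads of the random entries in expectation, then any policy that it returns satisfies $\E[V(\htau)]\le\Delta\sqrt{\bar n\Delta^2/M}$.
\end{lemm}

\begin{proof}
The entries remain independent under the posterior, and their posterior means $b_{jt}$ are martingales started at zero. A read with result $Y$ moves the mean $b$ of a random entry to $(b+\Delta Y)/(1+\Delta bY)$. The conditional variance of this step is $\Delta^2(1-b^2)^2/(1-\Delta^2b^2)\le\Delta^2$. Hence $\E\sum_{j,t}b_{jt}^2\le\bar n\Delta^2$ at the end of the study. Take the posterior mean in \eqref{eq:table} and apply Cauchy--Schwarz.
\end{proof}

Suppose that the ever-treated sets of a class $\Pi$ shatter $D$ paths. Use these paths, and put random signs in column $T+1$ only. The best policy has expected value $\Delta/2$, so the choice $\Delta=\frac14\min\{1,\sqrt{D/n}\}$ gives
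\begin{equation}\label{eq:static}
\Risk_n^{\rm free}(\Pi)\ge\tfrac1{16}\min\big\{1,\sqrt{D/n}\big\}.
\end{equation}
This bound holds for all designs, but it lacks a factor $\sqrt T$.

For observational data the missing factor is easy to obtain. Take alarm rules, let $x_j$ have a single alarm at visit $j\in[T]$, and put random signs in the entries $(j,j)$. Under Assumption \ref{assu:obs} we have $\bar n\le n/T$, and so
\begin{equation}\label{eq:easy}
\Risk_n^{\rm obs}(\Pi)\ge\tfrac1{16}\min\big\{1,T/\sqrt n\big\}.
\end{equation}
However, this instance is hard only because its design is wasteful. A trial that treats everyone at their alarm collects at least $T$ times as many useful reads.

\subsection{Hiding a Policy among Decoys}\label{sec:construction}

We now build an instance on which no design knows where to spend its subjects. Call the visits in $W=\{\lfloor T/2\rfloor+1,\ldots,T\}$ \emph{late}, and write $L=|W|\ge T/2$.

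\begin{defi}[Screen]\label{defi:screen}
A class $\Pi$ contains a $(k,m)$-screen if there are paths $x(a)$, indexed by $a\in[m]^k$, with the following property. For every $u\in\{0,1\}^{k\times m}$ and every $w\in W$, some $\tau_{u,w}\in\Pi$ satisfies
\[
\tau_{u,w}(x(a))=w\ \text{ if }\ u_{1,a_1}=\cdots=u_{k,a_k}=0,\qquad \tau_{u,w}(x(a))\le T/2\ \text{ otherwise}.
\]
\end{defi}

Thus each subject meets $k$ early tests, and is treated at the deadline $w$ if none of them fires. We choose the subjects so that the parities of their tests look independent in small groups.

\begin{lemm}\label{lemm:code}
Let $k\ge3$ and $m,\lambda\ge1$ be integers, and set
\begin{equation}\label{eq:q}
M=\lambda m,\qquad q=\big\lfloor m\,(6\lambda)^{-2/(k-2)}\big\rfloor .
\end{equation}
There exist $a^1,\ldots,a^M\in[m]^k$ such that, for uniformly random $u$, any $q$ of the signs $\chi_j(u)=(-1)^{\sum_{r=1}^k u_{r,a^j_r}}$ are independent and fair.
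\end{lemm}

Suppose that $\Pi$ contains a $(k,m)$-screen and that $q\ge2$. Then the tuples $a^j$ are distinct, and so are the paths $x_j=x(a^j)$. We put two kinds of prior on the table.
\begin{itemize}
\item Under $\PP_0$, all entries in late columns are independent fair signs, and all other entries are zero.
\item Under $\PP_w$, for $w\in W$, column $w$ is replaced by $y_{jw}=\chi_j(u)$, where $u$ is uniform and independent of the other columns.
\end{itemize}
Under $\PP_w$, every path on which no test fires has $y_{jw}=1$. The policy $\tau_{u,w}$ therefore has expected value $2^{-k}\Delta$. The other late columns are decoys. Their effects are just as large, so finding a group of subjects who benefit from treatment at some visit says nothing about $w$. The next lemma shows that it takes order $q/\Delta^2$ reads to tell column $w$ from a decoy, however the reads are chosen.

\begin{lemm}\label{lemm:hide}
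Fix a design, and let $N_w$ be its number of reads in column $w$. Let $F\in[-1,1]$ be a function of the data, the private randomness and the columns other than $w$. Then
\[
|\E_wF-\E_0F|\le4e^{-q/3}+16\Delta^2\,\E_0[N_w]/q .
\]
\end{lemm}

\begin{proof}
Put $\bar N=q/(8\Delta^2)$. Let $\E_*$ refer to the experiment in which reads of column $w$ return fair coins, while the other columns are as under $\PP_0$. Write $J_i$ and $Z_i$ for the row and the result of the $i$-th read of column $w$. Define a polynomial on $\mathbb C^M$ by
\[
g(v)=\E_*\Big[F\,\one\{N_w\le\bar N\}\prod_{i=1}^{N_w}(1+\Delta Z_iv_{J_i})\Big].
\]
For $v\in\{-1,1\}^M$ the product is a likelihood ratio. So $g(v)$ is the expectation of $F\one\{N_w\le\bar N\}$ when column $w$ equals $v$.

Fix such a $v$ and a complex number $z$ with $|z|=2$. Under $\E_*$, the factor $|1+z\Delta Z_iv_{J_i}|$ has conditional second moment $1+4\Delta^2$ given everything that precedes $Z_i$. Its conditional mean is thus at most $(1+4\Delta^2)^{1/2}$. Stopping the product after at most $\bar N$ factors gives
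\[
|g(zv)|\le(1+4\Delta^2)^{\bar N/2}\le e^{q/4}.
\]
Let $g_\ell$ be the homogeneous part of $g$ of degree $\ell$. Cauchy's estimate for $z\mapsto g(zv)$ yields $|g_\ell(v)|\le2^{-\ell}e^{q/4}$. If $\ell\le q$, each monomial of $g_\ell$ involves at most $q$ entries, so $g_\ell$ has the same mean under both priors by Lemma \ref{lemm:code}. Summing over $\ell>q$,
\[
\big|\E_w[F\one\{N_w\le\bar N\}]-\E_0[F\one\{N_w\le\bar N\}]\big|\le2^{1-q}e^{q/4}\le2e^{-q/3}.
\]
The case $F=1$ gives $\PP_w(N_w>\bar N)\le\PP_0(N_w>\bar N)+2e^{-q/3}$. Hence $|\E_wF-\E_0F|\le4e^{-q/3}+2\PP_0(N_w>\bar N)$, and Markov's inequality finishes the proof.
\end{proof}

A design must divide its reads among $L$ columns. Averaging over $w$ gives the inequality behind both of our main lower bounds. Its proof, like all proofs not given in the text, is in the appendix.

\begin{lemm}\label{lemm:master}
In this construction, every design and every returned policy satisfy
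\[
\sup_P\E[R(\htau)]\ge\Delta\Big(2^{-k}-\frac2L-4e^{-q/3}-\frac{16n\Delta^2}{Lq}\Big)-\E_0[V(\htau)].
\]
\end{lemm}

\section{Related Work}\label{sec:related}

The lower bounds of \citet{kitagawa2018} and \citet{athey2021} concern a single binary decision. \citet{zhan2024} allow several actions and adaptively collected data, but their lower bound is for an unfavorable assignment rule, and so resembles \eqref{eq:easy}. For dynamic decisions, \citet{sakaguchi2024} obtains root-$n$ regret by backward induction when the stagewise classes are correctly specified. In optimal stopping with fully observed payoffs, \citet{jin2024} show that the sample complexity of time-varying thresholds grows linearly with the horizon when values are correlated. That result is the counterpart of \eqref{eq:static}.

For adaptive designs, the closest work is on bandits with expert advice \citep{auer2002}. There, lower bounds that multiply the number of actions by the entropy are known for policy classes built for the purpose \citep{agarwal2012,ito2024,chase2025}. The last two papers hide one good expert in one of many batches, and our late columns play the role of their batches. These results do not apply to a prescribed class. Nor is the product always necessary: when the reward indicates a single correct label, the leading term does not involve the number of actions \citep{erez2024}. For a prescribed finite class and a simulator, \citet{jia2023} characterize the sample complexity by a spanning capacity, up to a factor that includes $\log|\Pi|$; see also \citet{online2026} for the online setting. For alarm rules, $\log|\Pi|$ is exactly the factor of order $T$ in question. To our knowledge, Theorem \ref{theo:main} is the first result to determine this factor for when-to-treat classes under adaptive designs.

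Several ingredients come from elsewhere. Lemma \ref{lemm:code} is the standard counting argument for sparse parity checks, and \citet{bogdanov2002} used such systems to prove linear query lower bounds in property testing. The correlation between a conjunction and a parity is a familiar source of hardness in agnostic learning \citep{feldman2012}. Charging $\Delta^2$ for a read of bias $\Delta$ is the noisy query model of \citet{bendavid2020}, and Lemma \ref{lemm:hide} applies the polynomial method in that model. Finally, the logarithms in Corollary \ref{coro:rules} have the same origin as those for unions of concepts \citep{eisenstat2007,csikos2019} and for multiple-instance learning \citep{sabato2012}.

\section{Minimax Regret}\label{sec:minimax}

To obtain matching bounds, we need to relate two measures of complexity. Upper bounds depend on how many ways the class can assign start times. A screen only uses its ability to decide who is treated at all. For general classes the two can differ: the policies that treat everyone at a fixed time have entropy of order $\log T$, but only two ever-treated sets. For visitwise classes they agree up to constants.

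\begin{lemm}\label{lemm:entropy}
A visitwise class of dimension $D$ satisfies $\log N(\varepsilon,\Pi)\le CD\log(e/\varepsilon)$ for all $\varepsilon\in(0,1]$. Moreover, $\kappa(\Pi)^2\asymp D$.
\end{lemm}

\begin{lemm}\label{lemm:screen}
If $T\ge2k$, then a visitwise class of dimension $D$ contains a $(k,m)$-screen with $m\ge D/(144k^2)$.
\end{lemm}

The upper bound is attained by inverse propensity weighting over a finite net of policies. We build the net from never-treated subjects, whose paths are observed in full.

\begin{lemm}\label{lemm:upper}
Let $\Pi$ be any class with $\log N(\varepsilon,\Pi)\le D\log(e/\varepsilon)$ for all $\varepsilon\in(0,1]$, where $D\ge1$. Under Assumption \ref{assu:obs}, $\Risk_n^{\rm obs}(\Pi)\le C(\eta,\eta_0)\sqrt{TD/n}$.
\end{lemm}

Together with Lemma \ref{lemm:master}, these results give our main theorem.

\begin{theo}\label{theo:main}
Let $\Pi$ be a visitwise class, and let the hazards satisfy Assumption \ref{assu:obs}. For all $n\ge1$,
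\[
c\min\Big\{1,\kappa(\Pi)\sqrt{\frac Tn}\Big\}\le\Risk_n(\Pi)\le\Risk_n^{\rm obs}(\Pi)\le C(\eta,\eta_0)\min\Big\{1,\kappa(\Pi)\sqrt{\frac Tn}\Big\}.
\]
The same holds with $\sqrt D$ in place of $\kappa(\Pi)$.
\end{theo}

\begin{proof}
The upper bound follows from Lemmas \ref{lemm:entropy} and \ref{lemm:upper}, since regret never exceeds $2$.

For the lower bound, suppose first that $T\ge6$. Lemma \ref{lemm:screen} gives a $(3,m)$-screen with $m\ge cD$. Under $\PP_0$, the process $\sqrt M\,V(\tau)/\Delta$ is centered. By \eqref{eq:table}, its increments are sub-Gaussian for the distance $\sqrt{2d_h}$ on the sample $x_1,\ldots,x_M$. Because $\htau\in\Pi$, Dudley's bound and Lemma \ref{lemm:entropy} give
\[
\E_0[V(\htau)]\le\E_0\sup_{\tau\in\Pi}V(\tau)\le C\Delta\,\kappa(\Pi)/\sqrt M\le C\Delta/\sqrt\lambda .
\]
Fix $\lambda$ to be an absolute constant for which this is at most $\Delta/40$. Then $q=\lfloor m/(36\lambda^2)\rfloor$. Since $D\ge T$, there is an absolute constant $T_*\ge6$ such that, for $T\ge T_*$, we have $q\ge\max\{2,cD\}$ and both $2/L$ and $4e^{-q/3}$ are at most $1/40$. With $\Delta^2=\min\{1/4,\,Lq/(640n)\}$, Lemma \ref{lemm:master} yields
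\[
\Risk_n(\Pi)\ge\Delta\Big(\frac18-\frac4{40}\Big)\ge c\min\big\{1,\sqrt{TD/n}\big\}.
\]
For $T<T_*$, the same bound follows from \eqref{eq:static} with a smaller $c$.
\end{proof}

We can now settle the rates for the rules of Example \ref{exam:rules}. The argument also covers linear rules with a single coefficient vector, as in the example of \citet{nie2021}, although that class is not visitwise.

\begin{coro}\label{coro:rules}
For each class below, $\Risk_n(\Pi)\asymp\min\{1,\sqrt{n_\Pi/n}\}$. Under Assumption \ref{assu:obs} the same holds for $\Risk_n^{\rm obs}(\Pi)$, with constants that depend on $\eta$ and $\eta_0$.
\begin{center}
\upshape
\begin{tabular}{ll}
\hline
Policy class & $n_\Pi$\\
\hline
(a) Alarm rules, cutoff rules, visitwise linear rules with $d\le2$ & $T^2$\\
(b) Visitwise linear rules with $d\ge3$ & $dT^2\log T$\\
(c) Linear rules with the same $\theta$ at every visit, $d\ge4$ & $dT\log T$\\
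\hline
\end{tabular}
\end{center}
\end{coro}

These results show how far the bound of \citet{nie2021} can be improved. Their entropy integral is the right measure of complexity for every visitwise class. In the worst case, their variance factor $V^*$ can be replaced by a multiple of $T$, and by nothing smaller under any design. For linear rules even the factor $\log T$ survives, although adaptivity removes that factor when choosing among $T$ fixed start times.

The conclusions concern worst-case rates. We have not optimized the constants, and the constant in the lower bound is very small. Adaptive designs can still help on particular problems, as Section \ref{sec:memoryless} shows.

\section{Learning Outside the Policy Class}

The proof of Theorem \ref{theo:main} uses the requirement $\htau\in\Pi$, which is natural when the class encodes constraints such as interpretability. An unrestricted investigator could defeat that instance. She could estimate all $M$ entries of one decoy column, and treat exactly the paths that benefit.

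To rule this out, we increase the number of paths until even one column is too long to learn. By \eqref{eq:q}, keeping $q$ large then requires more tests per subject, which lowers the value $2^{-k}\Delta$ of the hidden policy. Balancing these effects gives the following.

\begin{theo}\label{theo:free}
For every visitwise class and all $n\ge1$,
\[
\Risk_n^{\rm free}(\Pi)\ge c\,e^{-C\sqrt{\log T}}\min\big\{1,\kappa(\Pi)\sqrt{T/n}\big\}.
\]
Furthermore, for every $\alpha>0$ there is a constant $c_\alpha>0$, depending only on $\alpha$, such that $\Risk_n^{\rm free}(\Pi)\ge c_\alpha\min\{1,\kappa(\Pi)\sqrt{T^{1-\alpha}/n}\}$.
\end{theo}

For example, no trial of any kind can compete with alarm rules to within every fixed accuracy using $O(T^{1.99})$ subjects. We do not know whether the factor $e^{-C\sqrt{\log T}}$ can be removed.

\section{Two Comparisons}

\subsection{ADR vs the Minimax Rate}

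We next ask whether ADR attains the rate of Theorem \ref{theo:main}. Write $\mu_t=\E[Y(t)\mid S_{1:t}]$ and $\nu_t=\E[Y(t+1)\mid S_{1:t}]$ for the values of starting treatment now and at the next visit. Set $Y=Y(\sigma)$ and $e_{T+1}=1$. With exact nuisance components, ADR maximizes over $\Pi$ the sample mean of
\begin{align*}
\Gamma(\tau)&=\sum_{t=\tau}^T\frac{\one\{\sigma\ge t\}}{\prod_{t'<t}(1-e_{t'})}\,\Psi_t,\\
\Psi_t&=\mu_t-\nu_t+\one\{\sigma=t\}\frac{Y-\mu_t}{e_t}-\one\{\sigma=t+1\}\frac{Y-\nu_t}{(1-e_t)e_{t+1}} .
\end{align*}
The score $\Gamma(\tau)$ is unbiased for $V(\tau)-\E[Y(T+1)]$ \citep{nie2021}.

\begin{prop}\label{prop:adr}
Consider alarm rules and the hazards $e_t=1/(2T)$. For each fixed $T\ge2$, ADR with exact nuisance components satisfies
\[
\liminf_{n\to\infty}\ \sqrt n\,\sup_P\E[R(\htau)]\ge T^{3/2}/20 .
\]
\end{prop}

The minimax regret for the same data is at most $CT/\sqrt n$. The gap arises because a subject treated at visit $t$ enters the score twice, once centered at $\mu_t$ and once at $\nu_{t-1}$. The difference is weighted by a factor of order $T$, and it affects every policy that would have treated this subject earlier.

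\subsection{Outcomes that Depend Only on the Current State}\label{sec:memoryless}

Our decoys make the effect of late treatment depend on early history. For finite state spaces, ruling out such dependence lets a trial save nearly the whole factor $T$.

\begin{prop}\label{prop:memoryless}
Let $\Pi$ be a visitwise class on a finite state space, and put $J=|\cS|T$. Suppose that $\E[Y(t)\mid S_{1:t}]=\mu(t,S_t)$ for all $t\le T$ and some unknown function $\mu$. There is a trial with $2n$ subjects that returns $\htau\in\Pi$ with
\[
\E[R(\htau)]\le C\sqrt{J\log(Jn)/n}.
\]
The trial draws subjects from the population, sees states only as they occur, and does not know the law of $S$.
\end{prop}

The instance behind \eqref{eq:easy} satisfies this hypothesis. Thus, for alarm rules, adaptivity lowers the required sample size from order $T^2/\varepsilon^2$ to nearly $T/\varepsilon^2$ when outcomes depend only on the current state. In the unrestricted model, it gains only a constant factor.

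\appendix
\section{Proofs}

We use four standard facts. The second is due to \citet{haussler1995}; for the others see \citet{vdv1996}.
\begin{itemize}
\item \emph{Sauer's lemma.} A family of VC dimension at most $v$, where $v\ge1$, cuts at most $(eN/v)^v$ subsets from $N\ge v$ points.
\item \emph{Haussler's bound.} Under any probability measure, a subfamily whose pairwise symmetric differences have measure at least $\delta$ has at most $e(v+1)(2e/\delta)^v$ members.
\item \emph{Dudley's bound.} A centered process with sub-Gaussian increments for a distance with covering numbers $N(\cdot)$ has expected supremum at most $C\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon$.
\item \emph{Bernstein's maximal inequality.} For $N$ functions bounded by $B$ and with variance at most $v$, the largest deviation of a sample mean of size $n$ has expectation at most $C\sqrt{v\log(2N)/n}+CB\log(2N)/n$.
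\end{itemize}

\begin{proof}[Proof of Lemma \ref{lemm:code}]
It suffices that no product of between $1$ and $q$ of the characters $\chi_j$ is constant. Draw the $a^j$ independently and uniformly. A given product of $i$ characters is constant only if, in each of the $k$ coordinates, the $i$ values can be split into equal pairs. There are at most $i^{i/2}$ pairings, so this has probability at most $(i/m)^{ik/2}$. The probability that some product is constant is therefore at most
\[
\sum_{i=1}^q\Big(\frac{eM}{i}\Big)^i\Big(\frac im\Big)^{ik/2}=\sum_{i=1}^q\Big[e\lambda\Big(\frac im\Big)^{(k-2)/2}\Big]^i\le\sum_{i\ge1}\Big(\frac e6\Big)^i<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm:master}]
For $w\in W$, define
\[
F_w=\frac1M\sum_{j=1}^M\Big(y_{j,\htau(x_j)}\one\{\htau(x_j)\ne w\}+\one\{\htau(x_j)=w\}\Big).
\]
Then $V(\htau)\le\Delta F_w$, and Lemma \ref{lemm:hide} applies to $F_w$. Each path is assigned to at most one late visit, so $\sum_w(F_w-V(\htau)/\Delta)\le2$. Also $\sum_wN_w\le n$. Hence
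\[
\frac1L\sum_{w\in W}\E_w[V(\htau)]\le\E_0[V(\htau)]+\Delta\Big(\frac2L+4e^{-q/3}+\frac{16n\Delta^2}{Lq}\Big).
\]
On the other hand, $\E_w\sup_\Pi V\ge\E_w[V(\tau_{u,w})]=2^{-k}\Delta$. Subtracting bounds the average regret from below, and the worst-case regret is at least the average.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm:entropy}]
Fix $\varepsilon\le1/4$. Call $h^1,\ldots,h^Q\in\cH$ a \emph{small packing} if there is a finitely supported measure $\nu$ of mass at most $1$ with
\[
\nu(h^a)\le\frac1{4T},\qquad\nu(h^a\triangle h^b)>\frac{\varepsilon}{4T}\quad(a\ne b).
\]
We first bound the size of a small packing, and then use small packings to cover $\Pi$.

Add mass at $s_\circ$ so that $\nu$ is a probability measure, and draw $S_1,\ldots,S_T$ independently from it. Each word $a\in[Q]^T$ defines a policy with regions $h^{a_t}$. For two words with $a_t\ne b_t$, consider the event that $S_t\in h^{a_t}\triangle h^{b_t}$ and that $S_{t'}\notin h^{a_{t'}}\cup h^{b_{t'}}$ for all $t'\ne t$. It has probability at least $\varepsilon/(8T)$, and on it exactly one of the two policies ever treats. These events are disjoint for different $t$. So words that differ in at least $T/2$ places have ever-treated sets at distance at least $\varepsilon/16$. At most $2^TQ^{T/2}$ words differ from a given word in fewer than $T/2$ places, so a greedy choice gives at least $2^{-T}Q^{T/2}$ separated words. Haussler's bound and $D\ge T$ imply
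\begin{equation}\label{eq:Q}
T\log Q\le CD\log(e/\varepsilon).
\end{equation}

Now let $Q$ be the largest size of a small packing, and let $P_N$ be the empirical law of a finite sample of paths. Given $\tau$ with regions $h_t$, we construct $\tau'$ with regions $h_t'$ one visit at a time. Having chosen $h'_1,\ldots,h'_{t-1}$, define
\[
\nu_t(B)=P_N(\tau'\ge t,\ S_t\in B),\qquad j_t=\max\{1,\lceil T\nu_t(h_t)\rceil\}.
\]
Within $\{h\in\cH:\nu_t(h)\le j_t/T\}$, fix a maximal family whose pairwise $\nu_t$-distances exceed $\varepsilon j_t/T$. Choose it as a function of $(\nu_t,j_t)$ only. It is a small packing for the measure $\nu_t/(4j_t)$, so it has at most $Q$ members. By maximality, one member $h'_t$ satisfies $\nu_t(h_t\triangle h_t')\le\varepsilon j_t/T$.

We have $j_t\le1+T\nu_t(h'_t)+\varepsilon j_t$ and $\sum_t\nu_t(h_t')=P_N(\tau'\le T)\le1$. Therefore $\sum_tj_t\le4T$. Looking at the first visit where the two policies disagree gives
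\[
P_N(\tau\ne\tau')\le\sum_t\nu_t(h_t\triangle h'_t)\le4\varepsilon .
\]
There are at most $\binom{4T}{T}\le2^{4T}$ sequences $(j_t)$, and each leads to at most $Q^T$ policies $\tau'$. Thus $N(4\varepsilon,\Pi)\le2^{4T}Q^T$. With \eqref{eq:Q}, this proves the entropy bound and $\kappa(\Pi)\le C\sqrt D$.

Conversely, take $D$ shattered paths as the sample. By Hoeffding's inequality, a ball of radius $1/4$ accounts for at most a fraction $e^{-D/8}$ of the $2^D$ ever-treated patterns. Hence $N(1/4,\Pi)\ge e^{D/8}$ and $\kappa(\Pi)\ge\frac12\sqrt{D/8}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm:screen}]
Let $\ell=\lfloor T/(2k)\rfloor$ and $m=D_\ell$, and let $z_1,\ldots,z_m\in\cS^\ell$ be shattered. Let $x(a)$ consist of the segments $z_{a_1},\ldots,z_{a_k}$, followed by $s_\circ$ up to visit $\lfloor T/2\rfloor$, followed by $s_\bullet$ at every late visit. Given $u$ and $w$, choose the regions in segment $r$ to treat $z_i$ exactly when $u_{r,i}=1$. At late visits, choose a region that contains $s_\bullet$ at visit $w$ only. This is a $(k,m)$-screen.

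To bound $m$, split the horizon into at most $4k$ intervals of length at most $\ell$. An ever-treated set is a union of one set per interval, each from a family of VC dimension at most $m$. Sauer's lemma gives $2^D\le(eD/m)^{4km}$. So $\xi=D/m\ge1$ satisfies $\xi\le4k\log_2(e\xi)\le12k\sqrt\xi$, which means that $\xi\le144k^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm:upper}]
Constants in this proof may depend on $\eta$ and $\eta_0$. Let $\delta=\sqrt{TD/n}$. We may assume that $\delta\le1$, so that $n\ge2$. Write $\rho(\tau,\tau')=P(\tau\ne\tau')$, and note that $|V(\tau)-V(\tau')|\le2\rho(\tau,\tau')$. The probabilities $p(t\mid S)=\PP(\sigma=t\mid S)$ satisfy $p(t\mid S)\ge\eta(1-\eta_0)/T$ and $p(T+1\mid S)\ge1-\eta_0$. Split the sample into two halves.

Let $N_0$ be the number of never-treated subjects in the first half. Given $N_0$, their paths are independent draws from a law $P_0\ge(1-\eta_0)P$. Let $\Pi'\subseteq\Pi$ be a smallest $\delta$-cover for their Hamming distance $d_h$, or any single policy if $N_0=0$. The indicators $\one\{\tau\ne\tau'\}$ have empirical $L_1$ covering numbers at most $N(\varepsilon/2,\Pi)^2$. Symmetrization and Dudley's bound therefore give
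\[
\E\sup_{\tau,\tau'\in\Pi}|d_h(\tau,\tau')-P_0(\tau\ne\tau')|\le C\,\E\sqrt{D/(N_0+1)}\le C\sqrt{D/n},
\]
where we set $d_h=0$ if $N_0=0$. It follows that $\E[\sup_\Pi V-\max_{\Pi'}V]\le C\delta$.

Let $\htau$ maximize over $\Pi'$ the mean, in the second half, of
\[
f_\tau=\one\{\tau(S)=\sigma\}\,Y(\sigma)/p(\sigma\mid S).
\]
This variable is observed, and it satisfies $\E f_\tau=V(\tau)$, $|f_\tau|\le CT$ and $\E(f_\tau-f_{\tau'})^2\le CT\rho(\tau,\tau')$.

Condition on the first half. A finite set of policies with pairwise $\rho$-distances above $\varepsilon$ is equally separated on some finite sample, by the law of large numbers. It thus has at most $N(\varepsilon/2,\Pi)$ members. Let $I=\lceil\log_2(2/\delta)\rceil$. We can then choose $\Pi_0,\ldots,\Pi_I\subseteq\Pi'$ such that $\Pi_0$ is a singleton, $\Pi_I=\Pi'$, each $\Pi_i$ is a $4^{-i}$-net of $\Pi'$ for $\rho$, and $\log|\Pi_i|\le CDi$. Link each member of $\Pi_i$ to a nearest member of $\Pi_{i-1}$, and apply Bernstein's maximal inequality to the links at each level. This gives
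\[
\E\Big[\max_{\Pi'}V-V(\htau)\Big]\le C\sum_{i=1}^I\Big(\sqrt{\frac{4^{-i}TDi}{n}}+\frac{TDi}{n}\Big)\le C(\delta+\delta^2I^2)\le C\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:rules}]
For (a) and (b), it suffices by Theorem \ref{theo:main} to compute $D$.

\emph{(a)} In a shattered set, each path can be treated alone. So at some visit its state lies in a region that excludes the states of all the other paths. For alarm and cutoff rules, at most one path can be singled out at a given visit. For linear rules with $d\le2$, at most eight can. Indeed, among nine nonzero vectors three share a quadrant, and one of those is a nonnegative combination of the other two. Hence $T\le D\le8T$.

\emph{(b)} The regions have VC dimension $d$, so $D\ge d$ and $2^D\le(eD/d)^{dT}$. Thus $\xi=D/d$ satisfies $\xi\le T\log_2(e\xi)$. This gives first $\xi\le9T^2$, and then $D\le CdT\log T$.

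For the lower bound we may assume that $T\ge4$. Let $r=\lfloor(d-1)/2\rfloor$. For an integer $g$, let $\phi(g)=(1,g,\ldots,g^{2r})$, padded with a zero if needed. For any set $A$ of at most $r$ integers, the polynomial $\frac12-\prod_{a\in A}(g-a)^2$ defines a region that contains $\phi(g)$ exactly when $g\in A$.

Let $b$ be the largest integer with $4^b\le T$. Let $\mathbb F$ be the field with $f=2^b$ elements, written as strings of $b$ bits, and identify $f^2$ of the visits with the points $(\alpha,\beta)\in\mathbb F^2$. Take $rf^2/2$ groups, labeled by integers $g$. Give each a slope $\gamma_g\in\mathbb F$, using every slope $rf/2$ times. For $i\in[b]$, path $(g,i)$ has state $\phi(g)$ at visit $(\alpha,\beta)$ if bit $i$ of $\beta-\gamma_g\alpha$ is $1$. All its other states are $0$.

Suppose that we want group $g$ to have the ever-treated pattern $c_g\in\mathbb F$. Associate with it the line $\beta-\gamma_g\alpha=c_g$. Any $j$ groups have $j'\ge2j/(rf)$ distinct slopes, with $j'\le f$. Their lines therefore cover at least $j'f-\binom{j'}2\ge j'f/2\ge j/r$ visits. By Hall's theorem, each group can be assigned a visit on its line, with at most $r$ groups per visit. At each visit, use the region that contains $\phi(g)$ for the assigned groups only. This realizes all the patterns. Hence $D\ge rbf^2/2\ge cdT\log T$.

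\emph{(c)} Let $\nu$ be the empirical law of the states in a sample, pooled over visits. The Hamming distance between two rules is at most $T$ times the $\nu$-distance between their regions. Haussler's bound gives
\[
\log N(\varepsilon,\Pi)\le Cd\log(eT/\varepsilon)\le C(d\log T)\log(e/\varepsilon),
\]
so the upper bound follows from Lemma \ref{lemm:upper}. For bounded $T$ the lower bound follows from \eqref{eq:static}, because $d$ constant paths are shattered. For large $T$, the proof of Theorem \ref{theo:main} applies with $d\log T$ in place of $D$, since this quantity also grows without bound in $T$. We only need a $(3,m)$-screen with $m\ge cd\log T$.

Let $G=\lfloor(d-2)/2\rfloor$, and let $b\ge1$ be the largest integer with $8^b\le\lfloor T/6\rfloor$. Choose distinct unit vectors $v_\omega\in\RR^2$, indexed by $\omega\in\{0,1\}^{3\times b}$. Choose $\varrho>1$ such that $\varrho\,v_\omega^\top v_{\omega'}<1$ whenever $\omega\ne\omega'$. Write a state as one leading coordinate, $G$ blocks of two coordinates and one final coordinate, with any spare coordinate set to zero. Identify $[m]$ with $[G]\times[b]$.

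The path $x(a)$ starts with three segments of length $\lfloor T/6\rfloor$. If $a_r=(g,i)$, segment $r$ has one visit for each $\omega$ with $\omega_{r,i}=1$. The state at that visit has leading coordinate $1$, the vector $v_\omega$ in block $g$, and zeros elsewhere. All remaining early states are $0$. At a late visit $t$, the state has leading coordinate $1$, final coordinate $t$, and zeros elsewhere. Given $u$ and $w$, define $\omega^g$ by $\omega^g_{r,i}=u_{r,(g,i)}$, and take
\[
\theta=\big(-1,\ \varrho v_{\omega^1},\ \ldots,\ \varrho v_{\omega^G},\ 1/(w-\tfrac12)\big).
\]
Segment $r$ contains a state with $\theta^\top s>0$ exactly when $u_{r,a_r}=1$. The state at a late visit $t$ has $\theta^\top s>0$ exactly when $t\ge w$. This is a screen with $m=Gb\ge cd\log T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:free}]
For the first claim take $k=4+\lceil\sqrt{\log T}\rceil$. For the second take a fixed $k\ge5$ with $2/(k-2)\le\alpha$. By \eqref{eq:static}, we may assume that $T$ exceeds a threshold, which depends only on $\alpha$ in the second case.

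Use the screen of Lemma \ref{lemm:screen} with $\lambda=T$. Since $D\ge T$ and $2/(k-2)\le2/3$, for large $T$ we have
\[
q\ge cDk^{-2}(6T)^{-2/(k-2)}\ge T^{1/4},
\]
and both $2/L$ and $4e^{-q/3}$ are at most $2^{-k}/10$. Set $\Delta^2=\min\{1/4,\ 4^{-k}Lq/(100n)\}$. Then $16n\Delta^2/(Lq)\le2^{-k}/10$. Because $M=Tm\ge Lq$, Lemma \ref{lemm:signs} gives $\E_0[V(\htau)]\le2^{-k}\Delta/10$ for any returned policy. Lemma \ref{lemm:master} now yields
\[
\Risk_n^{\rm free}(\Pi)\ge2^{-k-1}\Delta\ge c\,4^{-k}k^{-1}\min\Big\{1,\sqrt{T^{1-2/(k-2)}D/n}\Big\}.
\]
Both claims follow from the choice of $k$ and Lemma \ref{lemm:entropy}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:adr}]
Let $m=\lfloor T/2\rfloor$, $p=1/(2T)$ and $\Delta=\frac13\sqrt{T^3/n}$, with $n$ large enough that $\Delta\le1$. Each subject has exactly one alarm in the first $m$ visits, at a uniform visit that we call her type. Late states are independent fair bits. The outcomes are
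\[
Y(t)=\Delta S_t\quad(t\le m),\qquad Y(t)=1-2S_t\quad(m<t\le T),\qquad Y(T+1)=0 .
\]
An alarm rule is given by a set $A$ of early visits and a set $B$ of late visits. Its value is at most $\Delta|A|/m$, and the best value is $\Delta$.

Let $G_j$ be the sum of the scores $\Gamma$ for the policy that treats only type $j$, at visit $j$. Let $H_j(B)$ be the corresponding sum for the policy that treats only type $j$, at the first alarm in $B$. ADR maximizes
\[
\sum_{j\in A}G_j+\sum_{j\notin A}H_j(B).
\]
We have $H_j(\emptyset)=0$, and $\E H_j(B)\le-n/(2m)$ for $B\ne\emptyset$. The scores are bounded uniformly in $n$, so all $H_j(B)$ are nonpositive with probability tending to one. On that event, every maximizer omits from $A$ each $j$ with $G_j<0$. Hence
\[
\E[R(\htau)]\ge\frac\Delta m\sum_{j=1}^m\PP(G_j<0)-o(\Delta).
\]

It remains to find the limit law of $G_j$. When $\Delta=0$, we have $\nu_t=0$ for all $t$, and the score of a subject of type $j$ is
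\[
\sum_{t=m+1}^T(1-2S_t)\,\frac{\one\{\sigma\ge t\}-\one\{\sigma=t\}/p}{(1-p)^{t-1}} .
\]
The signs $1-2S_t$ are independent of each other and of $\sigma$. So this variable has mean zero and variance $v\ge(T-m)(1-p)/p\ge T^2/2$. The scores change by $O(\Delta)$ when $\Delta>0$, and $\E G_j=n\Delta/m$. The central limit theorem for bounded triangular arrays gives
\[
\PP(G_j<0)\to\Phi\big(-T^{3/2}/(3\sqrt{mv})\big)\ge\Phi(-1),
\]
where $\Phi$ is the standard normal distribution function and we used $m\ge T/3$. Finally, $\Phi(-1)/3>1/20$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:memoryless}]
We use the standard upper confidence bound argument. Call a pair $z=(t,s)$ a cell, so that there are $J$ cells. For $g\in[-1,1]^J$, define
\[
V_g(\tau)=\E\big[g(\tau,S_\tau)\one\{\tau\le T\}+Y(T+1)\one\{\tau=T+1\}\big].
\]
Then $V=V_\mu$. Leave the first $n$ subjects untreated, and let $\hat V_g$ be the empirical version of $V_g$ on them. Let $\xi=\sup_{g,\tau}|\hat V_g(\tau)-V_g(\tau)|$. The difference is affine in $g$ and $|\Pi|\le2^J$, so $\xi$ is a maximum over at most $4^J$ pairs. Hoeffding's inequality gives $\E\xi\le C\sqrt{J/n}$.

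Consider the $i$-th of the remaining subjects. Let $N_i(z)$ be the number of earlier subjects treated in cell $z$, and let $\hat\mu_i(z)$ be their mean outcome, or zero if there are none. Put
\[
\beta_i(z)=\sqrt{\frac{2\log(2Jn^2)}{\max\{1,N_i(z)\}}},\qquad g_i=\min\{1,\hat\mu_i+\beta_i\}.
\]
Treat subject $i$ according to a maximizer $\tau_i\in\Pi$ of $\hat V_{g_i}$. Successive outcomes in cell $z$ have conditional mean $\mu(z)$. By the Azuma--Hoeffding inequality and a union bound over cells and counts, $\mu\le g_i\le\mu+2\beta_i$ for all $i$ with probability at least $1-1/n$. Whenever these inequalities hold at step $i$,
\[
R(\tau_i)\le2\xi+V_{g_i}(\tau_i)-V_\mu(\tau_i)\le2\xi+2\,\E[\beta_i(z_i)\mid\text{earlier data}].
\]
Here $z_i$ is the cell in which subject $i$ is treated, and $\beta_i(z_i)=0$ if she is never treated. Summing within each cell and applying Cauchy--Schwarz gives $\sum_i\beta_i(z_i)\le C\sqrt{Jn\log(Jn)}$. Returning $\tau_i$ for a uniformly random $i$ proves the claim.
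\end{proof}

\end{document}
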